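# The Price of Zero Communication in Bearing-Only Target Localization and Circumnavigation by Multiple Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy a ring of agents loses by not communicating while it localizes and circumnavigates a moving target from noisy bearings. Each of $n\ge3$ agents has speed at most $U$ and sees only the target and one neighbor. The target moves arbitrarily with speed at most $v\le U/8$. The formation is evenly spaced, with radius $d^*$ and orbital speed at most $U/2$. The agents start near it, share a clock, and know their indices and $n$. On any finite horizon, and for all sufficiently small white-noise levels $\sigma$, the minimax root-mean-square error equals $(\sigma^2d^{*2}v/N)^{1/3}$ up to absolute constants. Here $N=n$ with communication and $N=\min\{n,U/v\}$ without it. The number of sensors that a silent team can pool is therefore capped by its speed advantage over the target. The lower bound holds for every algorithm, and it is attained by an algorithm that encodes measurements in small motions.

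## I. INTRODUCTION

Circumnavigation keeps a target under observation from all sides by steering agents along a circle around it. Agents that must remain undetected rely on passive bearing sensors, so they have to infer the center of the circle while following it. This is the bearing-only target localization and circumnavigation (BoTLC) problem. For one agent, known estimators converge to a stationary target [1], to a neighborhood of a slowly moving target [2], and to a target of constant velocity [3].

A team offers several viewpoints at once. Multi-agent schemes such as [4], [5] exchange data by radio, which sacrifices stealth. Sui and Deghat [6] proposed a scheme without any radio, in which each agent of a ring sees a stationary target and one neighbor. Finite-time and fixed-time schemes followed [7], [8], and communication-free formation tracking is studied in [9]. The only cost of silence reported in [6] is somewhat slower convergence, and moving targets are left open there. A theoretical analysis of bearing noise is listed as future work in [10], even for one agent.

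When the bearings are exact and the target is at rest, each agent can locate it alone. With noise and a maneuvering target, a communicating team gains by pooling its sensors. How much of this gain survives without communication? The value of communication for tracking has been evaluated numerically [11], and the transport of information by robots has been modeled kinetically [12]. We know of no bound for BoTLC that separates all communication-free algorithms from communicating ones.

*Contributions.* Let $J_{\rm com}$ and $J_{\rm free}$ be the minimax errors with and without communication. Under the assumptions summarized in the abstract and stated in Section II, we prove for small $\sigma$ that

$$J_{\rm com}\asymp\Big(\frac{\sigma^2d^{*2}v}{n}\Big)^{1/3},\qquad J_{\rm free}\asymp\Big(\frac{\sigma^2d^{*2}v}{\min\{n,U/v\}}\Big)^{1/3},\tag{1}$$

with absolute constants. The result has three parts.

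1. No communication-free algorithm can pool more than a constant times $U/v$ sensors, whatever its memory, computing power or use of randomness. If each agent watches $K$ neighbors on each side, the cap is at most a constant times $K^2U/v$.
2. An algorithm attains the cap, with no logarithmic loss, using the sensing graph of [6], unaligned frames and an unknown target position.
3. Consequently, silence costs a factor of order $\max\{1,nv/U\}^{1/3}$. The cost is bounded exactly when $U$ is at least of order $nv$.

An informal count explains (1). Take $d^*=1$. An agent needs time $h\approx(\sigma/(nU))^{2/3}$ to move far enough for its observer to notice. Within the time $\tau\approx(\sigma^2/(Nv^2))^{1/3}$ for which a measurement stays useful, news arrives from $m\approx\tau/h$ agents. They span an angle $m/n$, so for ranging they are worth $m(m/n)^2\approx(U/v)^2/N$ well-placed sensors. This equals $N$ when $N=U/v$.

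Several ingredients come from earlier work. The rate $\sigma^{2/3}$ is classical for Lipschitz signals in white noise [13]. Control actions as signals go back to Witsenhausen [14], and robots that talk by moving appear in [15]. Our relaying step is that of Rajagopalan and Schulman [17], based on tree codes [16]. Our lower bound builds on the information recursions for relay chains in [17] and [18, Proposition 1], and on contraction of information in Gaussian noise [19]. Those recursions concern a given channel on a chain. Here the channel is created by speed-limited motion, the ring contains feedback, and every agent also observes the target.

The model and auxiliary lemmas are in Section II. Section III describes the algorithm, Section IV proves both bounds, and Section V discusses their scope.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph Theory

The agents are indexed by $\mathcal V=\mathbb Z/n\mathbb Z$, with $n\ge3$. In the directed ring $\mathcal G$, agent $i$ observes only $j=i+1$, which we call *upstream*. The *ring distance* between two agents is the number of steps between them along the shorter arc. For $1\le K\le n$, the graph $\mathcal G_K\supseteq\mathcal G$ lets each agent observe all agents within ring distance $K$. It is used only in the lower bound.

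### B. Useful Lemmas

Mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats. Total variation distance is denoted by $\mathrm{TV}$. The first lemma is a standard strong data processing inequality (cf. [19]).

**Lemma 2.1.** *Let the random vector $\mu$ lie in a fixed ball of radius $a$, and let $\xi\sim\mathcal N(0,s^2\mathrm{Id})$ be independent of $(\Theta,\mu)$. Then $I(\Theta;\mu+\xi)\le10(a/s)^2I(\Theta;\mu)$.*

*Proof.* Scale so that $s=1$. For $a>1/2$ the ordinary data processing inequality suffices, so let $a\le1/2$. Let $g_y$ be the Gaussian density centered at $y$. For $y,y',z$ in the ball,

$$\int\frac{(g_y-g_{y'})^2}{g_z}=e^{\|y-z\|^2}+e^{\|y'-z\|^2}-2e^{(y-z)^\top(y'-z)}\le4\sinh(4a^2)\le20a^2.$$

For two laws $P,P'$ on the ball, $P-P'$ is $\mathrm{TV}(P,P')$ times a difference of probability measures. By joint convexity of $(\alpha,\beta)\mapsto\alpha^2/\beta$, the $\chi^2$ divergence of the output laws is at most $20a^2\,\mathrm{TV}(P,P')^2$. Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality bounds their relative entropy by $10a^2\,\mathrm{KL}(P\|P')$. Take $P$ to be the law of $\mu$ given $\Theta$ and $P'$ the law of $\mu$, and average. ∎

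**Lemma 2.2.** *Let $a'$ be reached by moving from $a$ toward $y$ through a distance $s$, stopping at $y$ if it is reached. For every point $x$ and every $k\ge1$,*

$$\|a'-x\|\le\max\Big\{k\|y-x\|,\ \|a-x\|-\tfrac{k-1}{k+1}s\Big\}.$$

*Proof.* Put $D=\|a-x\|$ and $E=\|y-x\|$. If $a'=y$ or $D\le kE$, convexity gives $\|a'-x\|\le kE$. Otherwise $a'=a+\alpha(y-a)$ with $\alpha\ge s/(D+E)$, and $\|a'-x\|\le D-\alpha(D-E)\le D-\frac{k-1}{k+1}s$. ∎

**Lemma 2.3** (Tree codes [16]). *There is an absolute constant $Q$ with the following property. Sequences of any prescribed length over four symbols can be encoded causally, with one $Q$-bit letter per symbol, so that any two prefixes of length $t$ that first differ at position $s$ have encodings that differ in at least half of the positions $s,\dots,t$.*

The next lemma is the theorem of [17] in the form that we need. We include a proof along the same lines.

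**Lemma 2.4.** *Consider an $R$-round protocol on $\mathcal G$. In each round every agent sends one bit downstream, computed from its own input and the bits it received earlier. This protocol can be simulated in $2R$ steps, with one $Q$-bit letter per link and step, so that the following holds.*

*Suppose that the pairs (link, step) are marked independently, each with probability at most $2^{-80}$, and that only marked letters can be corrupted. For each agent there is an event, determined by the marks and of probability at least $1-e^{-R}$, on which it learns the $R$ bits that it would have sent in the original protocol.*

*Proof.* Let $X_k^*$ be the string that agent $k$ sends in the original protocol, continued by zeros. Agent $k$ keeps a working string $X_k(t)$, initially empty. At each step it appends 0, appends 1, deletes the last bit if there is one, or does nothing. It transmits these operations with the tree code.

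At step $t+1$, agent $k$ decodes the $t$ received letters by minimum distance and obtains a guess $X$ of $X_{k+1}(t)$. It computes the string $X'$, of length $|X|+1$, that it would send on hearing $X$. It then moves its working string one edge toward $X'$ in the binary tree, or stays if it is already there.

For a string $Z$, let $\Phi_k(Z)$ be twice the length of its common prefix with $X_k^*$, minus $|Z|$. Each edge of the tree changes $\Phi_k$ by one, and each vertex has exactly one neighbor with a larger value. Along a simple path, $\Phi_k$ therefore first rises and then falls. Hence

$$\Phi_k(X_k(t+1))\ge\min\{\Phi_k(X_k(t))+1,\ \Phi_k(X')\}.$$

Moreover $\Phi_k(X')\ge\Phi_{k+1}(X)+1$, because a correct prefix of $X$ yields a correct prefix of $X'$ that is one bit longer. Writing $\phi_k(t)=\Phi_k(X_k(t))$, we obtain

$$\phi_k(t+1)\ge\min\{\phi_k(t),\phi_{k+1}(t)\}+1-2\cdot\mathbf 1\{\text{agent }k\text{ decodes the first }t\text{ letters wrongly}\}.$$

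If agent $i$ fails, then $\phi_i(2R)<R$. Tracing the minima backward gives a path $(k_t)$ ending at $i$, with $k_{t-1}\in\{k_t,k_t+1\}$, that contains more than $R/2$ decoding errors.

By Lemma 2.3, an error at $(k_t,t)$ gives an interval $[s,t]$ in which at least a quarter of the letters received by $k_t$ are marked. Choosing these intervals greedily from the latest error gives disjoint intervals that cover all the error times. They contain more than $R/8$ marked letters, at distinct steps.

There are at most $2^{2R}$ paths, $4^{2R}$ families of disjoint intervals, and $2^{2R}$ sets of steps. The probability that the marks contain such a configuration is thus at most $2^{8R}2^{-10R}\le e^{-R}$. ∎

### C. Background and Notations

The target is at $x(t)\in\mathbb R^2$, and agent $i$ obeys $\dot p_i=u_i$. Each agent has a nonrotating, right-handed frame with origin $p_i(0)$, and knows its own displacement in that frame. The orientations of the frames are unknown. The frame of agent 0 serves as the global frame.

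Let $\varphi_{iT}$ and $\varphi_{ij}$ be the unit vectors from agent $i$ to the target and to an observed agent $j$. They are set to zero when the two points coincide. In its own frame, agent $i$ measures

$$dY_{iT}=\varphi_{iT}\,dt+\sigma\,dW_{iT},\qquad dY_{ij}=\varphi_{ij}\,dt+\sigma\,dW_{ij},\tag{2}$$

where the $W$'s are independent standard planar Brownian motions.

The *station* of agent $i$ is $x(t)+r_i(t)$, where

$$r_i(t)=d^*\big[\cos(\omega t+2\pi i/n),\ \sin(\omega t+2\pi i/n)\big]^\top.$$

With $\hat x_i$ denoting its estimate of the target, its errors are

$$\tilde x_i=\hat x_i-x,\qquad e_i=p_i-x-r_i,\qquad\delta_i=\|p_i-x\|-d^*.$$

The formation error $e_i$ controls both errors of [6]. Indeed $|\delta_i|\le\|e_i\|$, and the angular separation error of agents $i,j$ is at most $\pi(\|e_i\|+\|e_j\|)/d^*$.

### D. Problem Statements and Assumptions

**Assumption 2.1** (Speeds). The inputs satisfy $\|u_i\|\le U$. The target path is $v$-Lipschitz and otherwise arbitrary. Moreover $0<v\le U/8$ and $|\omega|d^*\le U/2$.

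**Assumption 2.2** (Initial positions). For all $i$, $\|e_i(0)\|\le d^*/(100n)$.

**Assumption 2.3** (A priori knowledge). The agents share a clock. Each knows its index, the parameters $n,d^*,\omega,U,v,\sigma$, and a finite horizon $T>d^*/U$.

An *algorithm* chooses a sampling period $\Delta>0$, which may be arbitrarily small. On $[k\Delta,(k+1)\Delta)$, the input $u_i(t)$ and the estimate $\hat x_i(t)$ are measurable functions of $t$, of a shared random seed independent of the noise, and of the samples of (2) taken up to time $k\Delta$. The algorithm is *communication-free* if agent $i$ uses only its own samples. A *communicating* algorithm may use everyone's samples at once.

A *scenario* is an admissible choice of initial positions, frame orientations and target path.

**Problem 2.1.** Let

$$J=\sup_{\text{scenarios}}\ \sup_{d^*/U\le t\le T}\ \max_{i\in\mathcal V}\ \Big(\mathbb E\big[\|\tilde x_i(t)\|^2+\|e_i(t)\|^2\big]\Big)^{1/2}.$$

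Determine the infimum $J_{\rm free}$ of $J$ over communication-free algorithms on $\mathcal G$, and the infimum $J_{\rm com}$ over communicating algorithms.

**Remark 2.1.** An agent may move in any admissible way, including ways that inform its observer. Our algorithm does so. If such signaling is also forbidden, the lower bound remains valid.

We write $\varepsilon(N)=(\sigma^2d^{*2}v/N)^{1/3}$, and from now on take $d^*=1$ by rescaling lengths. The letters $c,C$ denote positive absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\sigma\to0$. Their constants may depend on $n,U,v,\omega,T$, but on nothing else. An event is *negligible* if its probability is $O(\sigma^k)$ for every $k$.

## III. PROPOSED ALGORITHM

A start-up phase, described in Section III-D, ends at $t_0=1/(10nU)$ and gives all agents the global frame. After it, groups of agents add up their measurements and pass the sums downstream by motion. This is done at many time scales in parallel, so that slow and reliable reports repair the failures of fast ones.

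### A. Parameters

For a sufficiently large absolute constant $C_0$, set

$$N=\min\Big\{n,\frac Uv\Big\},\quad w=\frac{Nv}2,\quad m=\max\Big\{1,\Big\lfloor\frac{(n^2N)^{1/3}}8\Big\rfloor\Big\},\quad h=C_0\Big(\frac\sigma{nw}\Big)^{2/3}.\tag{3}$$

The sampling period is $h$. Further, put

$$H=8Qh,\qquad\tau=256mH,\qquad\tau_l=4^l\tau,\qquad\rho_l=5v\tau_l,\qquad\lambda=\frac{v\tau m}n.$$

The *levels* are $l=0,\dots,L$, where $L$ is the largest integer with $\tau_L\le\sigma^{1/2}$. Since $\tau$ is proportional to $\sigma^{2/3}$, we have $2^{-L}=O(\sigma^{1/12})$. From (3) and $N\le n$,

$$m^3\le n^2N\le(16m)^3,\qquad v\tau\le C\varepsilon(N),\qquad wh\le v\tau.\tag{4}$$

Also, either $m=1$ or $m\le n/8$. Divide the ring into at least three arcs, called *squads*, each containing between $m$ and $2m-1$ agents.

### B. Motion and Signaling

After $t_0$, agent $i$ moves according to

$$p_i=a_i+r_i+z_i,\tag{5}$$

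where $a_i$ is its current orbit center and $z_i$ is a small excursion. Initially $a_i=p_i(t_0)-r_i(t_0)$. Time is divided into *slots* of length $H$.

In the first half of a slot, $z_i=0$ and $a_i$ moves at speed $4v$ toward the estimate $y_0$ defined below, stopping if it arrives. Before time $t_0+2\tau_L$ the center stays at rest.

In the second half, $a_i$ is at rest and the agent displays a $Q$-bit letter. Let $\chi$ be the piecewise linear function with values $0,wh,0,-wh,0$ at times $0,h,2h,3h,4h$. Let $\nu_i$ be the unit vector obtained by rotating $r_j-r_i$ counterclockwise by $\pi/2$ at the start of a bit, where $j=i+1$. Agent $j$ displays the bit $b=\pm1$ by taking $z_j=b\chi\nu_i$. With $\kappa=2\sin(\pi/n)$, agent $i$ reads the bit as the sign of

$$Z=\int\operatorname{sgn}(\chi)\,\nu_i^\top\Big(dY_{ij}-\frac{r_j-r_i-z_i}{\kappa}\,dt\Big).\tag{6}$$

The speed in (5) never exceeds $|\omega|+\max\{4v,w\}\le U$.

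### C. Target Estimator

Level $l$ divides time into *blocks* of length $\tau_l$. It owns the slots whose number is an odd multiple of $2^l$. Put $B_l=16m2^l$ and $R_l=4B_l$. Each block then contains exactly $2R_l$ slots of level $l$.

*Measurement.* Let $\bar r_k$ be $r_k$ rotated by $\pi/2$ at the start of a block. Over the block, agent $k$ computes

$$\zeta_k=\frac1{\tau_l}\,\bar r_k^\top\int\big(dY_{kT}+p_k\,dt\big)\tag{7}$$

and rounds $\zeta_k/\lambda$ to the nearest integer. For a squad $G$, let $S_G$ be the sum of these integers, and let $\bar r_G$ be the mean of the vectors $\bar r_k$.

*Relaying.* Consider the following noiseless protocol. It has three stages of $2m+B_l$ rounds each, and hence at most $R_l$ rounds.

- In stage 1, each squad computes $S_G$ modulo $2^{B_l}$ by serial addition. Its $q$-th member, counted from upstream, sends the $s$-th least significant bit of the running sum in round $q+s-1$. The first member of the next squad downstream hears the total.
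- In stage 2, each squad relays on the same schedule the total that its first member heard in stage 1.
- In stage 3, it relays the total heard in stage 2.

The bits that an agent sends thus include the residues of $S_G$ and $S_{G'}$ for the two squads $G,G'$ immediately upstream of its own.

During the block after the measurement, the agents simulate this protocol by Lemma 2.4 in the slots of level $l$. The pair of residues that an agent obtains is its *report*. The report is *current* during the following block.

*Decoding.* From time $t_0+2\tau_L$ on, agent $i$ does the following at the start of each slot. It sets $y_{L+1}=0$ and $\rho_{L+1}=2+vT$. For $l=L,\dots,0$ it then takes three steps.

1. It lifts each residue in its current level-$l$ report to the integer $\hat S_G$ nearest to $|G|\,\bar r_G^\top y_{l+1}/\lambda$, and likewise for $G'$.
2. It solves for $y$ the two equations
$$\bar r_G^\top y=\lambda\hat S_G/|G|,\qquad\bar r_{G'}^\top y=\lambda\hat S_{G'}/|G'|.\tag{8}$$
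3. It defines $y_l$ as the projection of $y$ onto the disc of radius $\rho_{l+1}$ about $y_{l+1}$.

The output $\hat x_i$ is $y_0$, projected onto the disc of radius $2+vT$ about $p_i(0)$. This disc always contains the target.

### D. Start-up

All times below are rounded to multiples of $h$. Agents rest unless they are told to move. "Fixed" means positive and independent of $\sigma$.

*(S1) Survey, during $[0,t_0/100]$.* For each $i$ in turn, agent $i$ averages its bearing to $j=i+1$ over a fixed time. It steps a fixed distance perpendicular to that bearing, averages again, returns, and triangulates $j$. This is repeated after $j$ has moved a fixed distance along the first axis of its own frame. Agent $j$ then returns.

*(S2) Slow link.* One at a time, agents send bits by the excursion $\chi$ with $h$ replaced by $\sigma^{0.6}$. The sender moves along its surveyed neighbor bearing rotated by $\pi/2-2\pi/n$. The observer reads the sign of $\int\operatorname{sgn}(\chi)\nu^\top dY_{ij}$, where $\nu$ is its own surveyed bearing rotated by $\pi/2$. All numbers are sent to precision $\sigma$. The survey results are circulated around the ring in this way.

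*(S3) Approach, until $t_0$.* The agents work in rounds of length $\sigma^{0.55}$. In the first tenth of a round, agents 0 and 1 average their target bearings for time $\sigma^{0.6}$ and circulate them together with their positions. Everyone intersects the two lines of sight. In the rest of the round, each agent moves at speed $U$ toward its estimated station, stopping if it arrives.

## IV. PERFORMANCE PROOFS

Lemmas 4.1–4.3 analyze the algorithm. Lemmas 4.4 and 4.5 apply to every algorithm. Throughout, $\sigma$ is sufficiently small.

**Lemma 4.1.** *Outside a negligible event, at time $t_0$ every agent knows the origin and orientation of its frame in the global frame up to $O(\sigma^{0.9})$, and $\|e_i(t_0)\|=O(\sigma^{0.55})$.*

*Proof.* During $[0,t_0]$, agent $i$ stays within $0.11/n$ of $x(0)+r_i(0)$, and the target stays within $0.0125/n$ of $x(0)$. Since $\kappa\ge4/n$, agents are at least $3.7/n$ apart. Each neighbor bearing is within $0.06$ rad of the direction of $r_{i+1}(0)-r_i(0)$. The angle between the target bearings of agents 0 and 1 is within $0.3/n$ of $2\pi/n$. All triangulations are therefore uniformly nondegenerate.

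In (S1), each average has error $O(\sigma^{0.9})$ outside a negligible event. The two triangulations give the origin and first axis of frame $i+1$ in frame $i$ to that accuracy.

In (S2), both directions used are within $0.13$ rad of the normal to the line of sight. The mean of the statistic thus has the sign of the bit and size of order $\sigma^{1.2}$, while its standard deviation is $2\sigma^{1.3}$. So all bits are read correctly outside a negligible event. Each circulation takes time $O(\sigma^{0.6}\log(1/\sigma))=o(\sigma^{0.55})$. Composing the relative poses proves the first claim.

In (S3), the averaged noise has standard deviation $\sigma^{0.7}$. Outside a negligible event, every estimated station is therefore within $O(\sigma^{0.55})$ of the true station during its round. Stations move at speed at most $5U/8$. Lemma 2.2 with $k=11$ shows that $\|e_i\|$ decreases at mean rate at least $(0.9\cdot\frac56-\frac58)U=U/8$ until it is $O(\sigma^{0.55})$, and then remains of that order. At the start of (S3), $\|e_i\|<0.11Ut_0$. The remaining time allows a decrease of more than $0.12Ut_0$. ∎

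We now condition on a successful start-up. The positions and bearings that an agent expresses in the global frame are then correct up to $O(\sigma^{0.9})$ on $[t_0,T]$. The rotated noise processes after $t_0$ are still independent standard Brownian motions.

Say that the team is *in the tube* when $\|a_i-x\|\le23\rho_L$ for all $i$. In the tube, $e_i$ and $a_j-a_i$ are $O(\sigma^{1/2})$.

**Lemma 4.2.** *The pairs (link, slot) can be marked, as a function of the noise alone, independently and each with probability at most $2^{-80}$, so that every unmarked letter sent in the tube is read correctly.*

*Proof.* Linearizing the unit vector during one bit gives

$$\nu_i^\top\Big(\varphi_{ij}-\frac{r_j-r_i}\kappa\Big)=\frac{\nu_i^\top(a_j-a_i+z_j-z_i)}\kappa+O(\sigma^{0.9}).$$

The error term includes the quadratic remainder $O(\sigma)$, the rotation $O(h\sigma^{1/2})$ of the chord, and the frame error. The centers are at rest, $\int\operatorname{sgn}\chi=0$, and $\int|\chi|=2wh^2$. Hence (6) becomes

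$$Z=2bwh^2/\kappa+o(h^2)+\xi,\qquad\xi\sim\mathcal N(0,4\sigma^2h).$$

Mark a letter if $|\xi|\ge wh^2/\kappa$ for one of its bits. By (3) and $\kappa\le2\pi/n$, this threshold is at least $C_0^{3/2}/(4\pi)$ standard deviations. A large absolute $C_0$ gives the claim. ∎

**Lemma 4.3.** *Each report of level $l$ can be declared good or bad, as a function of the noise alone, with $\mathbb P(\mathrm{bad})\le e^{-2^l}$, so that the following holds. Suppose that the team has been in the tube from $t_0$ up to the start $t$ of a slot, and that the current reports of agent $i$ at levels $l,\dots,L$ are good. Then $\|y_0-x(t)\|\le3\rho_l$.*

*Proof.* In the tube, $p_k+\varphi_{kT}=x+r_kr_k^\top e_k+O(\sigma)$. During a block, $\bar r_k^\top r_k=O(\sigma^{1/2})$. So if $\bar x$ is the mean target position over the block, (7) gives

$$\zeta_k=\bar r_k^\top\bar x+O(\sigma^{0.9})+\xi_k,$$

where the $\xi_k\sim\mathcal N(0,\sigma^2/\tau_l)$ are independent.

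Call a report good if the event of Lemma 2.4 holds and, for each of its two squads, the mean of the $\xi_k$ is at most $v\tau_lm/n$ in absolute value. By $\tau\ge mh$, (3) and (4), this threshold, measured in standard deviations, is at least

$$\frac{8^lv(m\tau)^{3/2}}{n\sigma}\ge8^lC_0^{3/2}\,\frac{2m^3}{n^2N}\ge\frac{8^lC_0^{3/2}}{2048}.$$

For large $C_0$, the probability of a bad report is thus at most $4e^{-8\cdot64^l}+e^{-R_l}\le e^{-2^l}$.

For a good report the residues are correct, by Lemmas 2.4 and 4.2. The rounding error is at most $\lambda/2$ and $\sigma^{0.9}=o(\lambda)$, so

$$\big|\lambda S_G/|G|-\bar r_G^\top\bar x\big|\le2v\tau_lm/n.\tag{9}$$

The same holds for $G'$. Also $\|\bar x-x(t)\|\le3v\tau_l$ while the report is current.

The determinant of (8) is at least $2m/n$ in absolute value. For $m=1$ it is $\sin(2\pi/n)\ge2/n$. For $m\ge2$, both rows have length at least $1/\sqrt2$, and the angle between them is $\pi(|G|+|G'|)/n\in[2\pi m/n,\pi/2]$. The rows have length at most one, so (9) implies that correct lifts give

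$$\|y-x(t)\|\le2v\tau_l+3v\tau_l=\rho_l.$$

We show by downward induction that $\|y_k-x(t)\|\le\rho_k$ for $k=L+1,\dots,l$. This is clear for $k=L+1$. For $k=L$, the distance from $S_G$ to its prediction $|G|\bar r_G^\top y_{k+1}/\lambda$ is $O(\sigma^{-2/3})$. This is less than $2^{B_L-1}$, because $2^{-L}=O(\sigma^{1/12})$.

For $k<L$, the induction hypothesis, (9) and $n\le64m^2$ bound that distance by

$$\frac{2m}{\lambda}(2+3+20)v\tau_k=50n4^k\le3200(m2^k)^2<2^{B_k-1}.$$

In both cases the lifts are correct. The disc used in step 3 contains $x(t)$, so the projection does not increase the error. This completes the induction.

Whatever the lower levels report, $\|y_0-y_l\|\le\rho_1+\dots+\rho_l\le\frac43\rho_l$. The claim follows. ∎

For the lower bound, fix any algorithm on $\mathcal G_K$ and any agent $i$. An algorithm with period $\Delta$ is also one with period $\Delta/k$, so we may take $\Delta$ as small as we wish.

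Fix a sampling instant and call it time 0. Condition on the seed and on the entire past. Shift coordinates so that $x(0)=0$, and suppose that

$$\|e_j(0)\|\le1/(2n)\quad\text{for all }j.\tag{10}$$

Put $g=r_i(0)$. Let $\Theta=\pm1$ be a fair sign, and let the target follow

$$x(t)=\Theta vt\,g,\qquad0\le t\le\theta,$$

where $\theta$ is a multiple of $\Delta$ with $U\theta\le1/(2n)$.

On this interval every agent $j$ stays within $1/n$ of $r_j(0)$. Agents at ring distance $r$ are therefore at least $2r/n$ apart. Every agent is also at least $1/2$ away from the segment joining the two possible targets.

The bearing from $p$ to the point $sg$ has $s$-derivative of norm $|\det(p,g)|/\|sg-p\|^2$. For an agent within ring distance $R\ge1$ of $i$, this norm is at most $\min\{2,30R/n\}$. Given data that determine this agent's path over the next sampling period, its next target increment is Gaussian with one of two known means. Comparing both laws with the Gaussian at the midpoint of the means bounds the conditional information about $\Theta$ in that increment by

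$$\frac{\Delta(v\theta)^2}{2\sigma^2}\min\{2,30R/n\}^2.\tag{11}$$

Let $\mathcal V_k$ be the set of agents within ring distance $kK$ of $i$. Let $F_k(t)$ be their samples in $(0,t]$. Define $f_k(t)=I(\Theta;F_k(t))$, with $f_k(t)=0$ for $t\le0$.

**Lemma 4.4.** *Let the algorithm be communication-free. Let $\eta$ be a multiple of $\Delta$ with $\eta^3\le\sigma^2/(40Kn^2U^2)$, and let $M\ge1$. For $0\le k<M$ and all sampling times $t\le\theta$,*

$$f_k(t)\le\tfrac12f_{k+1}(t)+\tfrac12f_{k+1}(t-\eta)+\gamma\eta,\qquad\gamma=\frac{1350(v\theta)^2M^3K^3}{\sigma^2n^2}.\tag{12}$$

*Proof.* Put $s=\max\{t-\eta,0\}$. We first reveal $F_{k+1}(s)$, and then reveal the samples of $\mathcal V_k$ in $(s,t]$ one period at a time.

At a sampling time $t'\in[s,t)$, the revealed data are $F=(F_{k+1}(s),F_k(t'))$. The next inter-agent increments of $\mathcal V_k$ have the form $\mu+\xi$. Here $\xi\sim\mathcal N(0,\sigma^2\Delta\,\mathrm{Id})$ is fresh noise, and $\mu$ is a function of $F_{k+1}(t')$.

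Given $F$, the paths of the agents in $\mathcal V_k$ are known up to $t'+\Delta$. So the components of $\mu$ that belong to links inside $\mathcal V_k$ are known. Every other observed agent lies in $\mathcal V_{k+1}$, and is within $U\eta$ of its known position at time $s$.

For nonzero vectors $a,b$, the unit vectors $a/\|a\|$ and $b/\|b\|$ differ by at most $2\|a-b\|/\|a\|$. The bearing on an outgoing link of ring distance $r$ is therefore within $nU\eta/r$ of a known vector. There are at most $2r$ such links for each $r\le K$. Given $F$, the vector $\mu$ thus lies in a ball of squared radius at most

$$\Delta^2\sum_{r=1}^K2r(nU\eta/r)^2\le2Kn^2U^2\eta^2\Delta^2.$$

Lemma 2.1, applied conditionally on $F$, gives

$$I(\Theta;\mu+\xi\mid F)\le\frac\Delta{2\eta}I(\Theta;\mu\mid F)\le\frac\Delta{2\eta}\big(f_{k+1}(t)-f_{k+1}(s)\big).$$

The last step holds because $F$ contains $F_{k+1}(s)$, while $(F,\mu)$ is a function of $F_{k+1}(t)$.

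Next we reveal the target increments of $\mathcal V_k$. There are at most $3MK$ of them, and (11) with $R=MK$ bounds their total contribution by $\gamma\Delta$. Summing over at most $\eta/\Delta$ periods yields

$$f_k(t)\le f_{k+1}(s)+\tfrac12\big(f_{k+1}(t)-f_{k+1}(s)\big)+\gamma\eta,$$

which is (12). ∎

**Lemma 4.5.** *Put $\varepsilon=\varepsilon(n)$ for a communicating algorithm, and $\varepsilon=\varepsilon(\min\{n,K^2U/v\})$ for a communication-free one. There is a duration $\theta\le\varepsilon/v$, independent of the conditioned past, such that, averaging over $\Theta$,*

$$\mathbb E\,\delta_i(\theta)^2\ge c\varepsilon^2,\qquad\mathbb E\|\tilde x_i(\theta)\|^2\ge c\varepsilon^2.$$

*Proof.* We find $\theta$ with $c\varepsilon\le v\theta\le\varepsilon$ such that the data available to agent $i$ carry at most $1/8$ nat about $\Theta$. The condition $U\theta\le1/(2n)$ then holds for small $\sigma$.

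Given the past samples of all agents, new inter-agent increments carry no information. By (11), all samples together carry at most $2nv^2\theta^3/\sigma^2$. This is below $1/8$ if $v\theta\in[\varepsilon(n)/6,\varepsilon(n)/3]$. That settles the communicating case, and also the communication-free case when $n\le K^2U/v$.

In the remaining case, choose $\eta$ between half of the upper limit in Lemma 4.4 and that limit. For a small absolute constant $c_1\le1$, put

$$q=\Big\lfloor c_1\Big(\frac{n^2U}{Kv}\Big)^{1/3}\Big\rfloor.$$

If $q=0$, then $K\le n$ forces $n\le c_1^{-3}$. Hence $\varepsilon(n)\ge c_1\varepsilon$, and the preceding choice of $\theta$ suffices.

If $q\ge1$, take $\theta=q\eta$ and $M=16q$. Substitution gives $c\,\varepsilon(K^2U/v)\le v\theta\le\varepsilon(K^2U/v)$. Iterate (12) $M$ times, using $f_M\le\log2$ and $f_M(t)=0$ for $t\le0$. This gives

$$f_0(\theta)\le(\log2)\,\mathbb P\big(\mathrm{Bin}(16q,\tfrac12)<q\big)+M\gamma\eta\le e^{-6q}+C\Big(\frac{q^3Kv}{n^2U}\Big)^2,$$

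where the second step uses Hoeffding's inequality. The constant $C$ does not depend on $c_1$, so the right side is at most $1/8$ when $c_1$ is small.

In every case, Pinsker's inequality gives $I\ge\mathrm{TV}^2/2$ for the two laws of agent $i$'s data. Hence $\mathrm{TV}\le1/2$.

The position $p=p_i(\theta)$ is a function of these data, and $\|p-g\|\le1/3$. Consequently

$$\|p+v\theta g\|-\|p-v\theta g\|=\frac{4v\theta\,p^\top g}{\|p+v\theta g\|+\|p-v\theta g\|}\ge\frac{v\theta}2.$$

For any data, the two possible values of $\delta_i(\theta)^2$ thus sum to at least $(v\theta)^2/8$. Integrating against the common part of the two laws gives $\mathbb E\,\delta_i(\theta)^2\ge(v\theta)^2/32$. The same argument applies to $\tilde x_i$, since the two targets are $2v\theta$ apart. ∎

The main results follow. All three theorems are under Assumptions 2.1–2.3. They hold for $0<\sigma\le\sigma_0$, where $\sigma_0>0$ depends only on $n,U,v,\omega,d^*,T$.

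**Theorem 4.1.** *The algorithm of Section III is communication-free on $\mathcal G$ and achieves $J\le C\varepsilon(\min\{n,U/v\})$. Outside a negligible event, no two agents come closer than $3d^*/n$ during $[0,T]$. A communicating algorithm achieves $J\le C\varepsilon(n)$.*

*Proof.* Let $\Omega$ be the event that the start-up succeeds and that all level-$L$ reports up to time $T$ are good. Its complement is negligible by Lemmas 4.1 and 4.3, since there are $O(\sigma^{-1/2})$ such reports and $2^{-L}=O(\sigma^{1/12})$. The errors are always $O(1)$, so the complement contributes $o(\sigma^2)$ to their mean square.

Work on $\Omega$ and fix an agent. During $[t_0,t_0+2\tau_L]$ its center is at rest, and Lemma 4.1 gives $\|a_i-x\|\le\rho_L$. Number the subsequent slots $s=0,1,\dots$.

Let $D_s$ and $E_s$ be the distances from $a_i$ and $y_0$ to the target at the start of slot $s$. Let $\Lambda_s\le L$ be the least level from which upward all current reports are good. In one slot the center can move $2vH$, and the target at most $vH$. By Lemma 2.2 with $k=7$,

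$$D_{s+1}\le\max\{D_s-vH/2,\ 7E_s+vH\}.$$

As long as the team has stayed in the tube, Lemma 4.3 gives $E_s\le3\rho_{\Lambda_s}$. Hence

$$D_{s+1}\le\max\{D_s-vH/2,\ 22\rho_{\Lambda_s}\}.\tag{13}$$

By induction over the slots, simultaneously for all agents, $D_s\le22\rho_L$. Within a slot, $\|a_i-x\|\le D_s+3vH\le23\rho_L$. So the team never leaves the tube, and (13) always holds. Together with the separation shown in Lemma 4.1, this proves the claim about distances.

Now fix $t\in[1/U,T]$, lying in slot $s$. Unrolling (13) gives

$$D_s\le\max\Big\{\rho_L-\frac{svH}2,\ \max_{s'<s}\Big[22\rho_{\Lambda_{s'}}-\frac{(s-1-s')vH}2\Big]\Big\}.$$

The first term is negative for small $\sigma$. A term with $\Lambda_{s'}=k+1$ is caused by a bad report of level $k$. Since $22\rho_{k+1}=440v\tau_k$, that term is negative if slot $s'$ began more than $900\tau_k$ before $t$.

Let $l^*\ge0$ be the least integer such that, for every level $k\ge l^*$, no bad level-$k$ report of this agent was current during $[t-900\tau_k,t]$. Then $D_s\le22\rho_{l^*}$ and $E_s\le3\rho_{l^*}$. The excursions have size at most $v\tau$ by (4), and the frame errors are $o(v\tau)$. Therefore

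$$\|e_i(t)\|+\|\tilde x_i(t)\|\le C4^{l^*}v\tau.$$

A union bound gives $\mathbb P(l^*=k+1)\le902e^{-2^k}$. It follows that

$$\mathbb E\big[\|e_i(t)\|^2+\|\tilde x_i(t)\|^2\big]\le C(v\tau)^2\Big(1+\sum_{k\ge0}16^ke^{-2^k}\Big)+o(\sigma^2)\le C\varepsilon(N)^2.$$

A communicating team runs the same algorithm with $N=n$, delivers all bits directly, and omits the excursions. The condition $N\le U/v$ was used only to bound the speed of those excursions. ∎

**Theorem 4.2.** *Every communication-free algorithm on $\mathcal G_K$, and hence on $\mathcal G$ when $K=1$, satisfies*

$$J\ge c\,\varepsilon\big(\min\{n,K^2U/v\}\big).$$

*Every communicating algorithm satisfies $J\ge c\,\varepsilon(n)$.*

*Proof.* Let $\varepsilon$ be as in Lemma 4.5. We may assume $J\le\varepsilon$. Keep the target at rest until a sampling time $t_*\in[1/U,(1/U+T)/2]$. By Markov's inequality, (10) holds at $t_*$ with probability at least $1-4n^3\varepsilon^2\ge1/2$.

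From $t_*$ on, let the target follow one of the two paths of Lemma 4.5. For small $\sigma$ we have $t_*+\theta\le T$. Averaging over the past, one of these two deterministic paths gives $\mathbb E\,\delta_i(t_*+\theta)^2\ge c\varepsilon^2$. Since $\|e_i\|\ge|\delta_i|$, the claim follows. ∎

**Theorem 4.3.** *On the directed ring $\mathcal G$, both relations in (1) hold with absolute constants. In particular,*

$$c\max\{1,nv/U\}^{1/3}\le\frac{J_{\rm free}}{J_{\rm com}}\le C\max\{1,nv/U\}^{1/3}.$$

*Proof.* Combine Theorem 4.1 with Theorem 4.2 for $K=1$. ∎

**Remark 4.1.** The lower bound is not a start-up effect. Lemma 4.5 allows the agents to know the exact state of the whole system at any instant at which they are near their stations. An error of order $\varepsilon$ still reappears within time $\varepsilon/v$. It appears in the radial error and in the localization error of any chosen agent.

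## V. CONCLUDING REMARKS AND FUTURE WORK

We have determined, up to absolute constants and for small noise, the best accuracy of multi-agent BoTLC on an evenly spaced ring. A communicating team benefits from all $n$ sensors. A communication-free team performs like a communicating team of $\min\{n,U/v\}$ agents. At a fixed speed ratio, adding agents therefore eventually brings no more than a constant factor, and watching a bounded number of further neighbors does not change this.

The algorithm shows what is attainable and is not intended for deployment. Its constants are large, its decoding is expensive, and it has not been simulated. Unlike [6], it needs a common clock, known indices and team size, and a start near the formation. The threshold $\sigma_0$ depends on $n$.

Open questions include the sharp dependence on $K$, the case of agents with bounded acceleration, and whether anonymous, unsynchronized agents can attain (1).
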